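# A Universal and Optimal Guarantee for Bootstrap Extrapolation in Random Forests

Claude

*Autonomous unpublished manuscript*

## Abstract

Can one run of a voting ensemble reveal how far its error rate is likely to be from that of an infinite ensemble? Lopes proposed to answer this by resampling the classifiers and extrapolating in the ensemble size $t$. He proved consistency for a "first order model", in which each classifier is driven by a single uniform variable, under a smoothness assumption on the vote proportions. We prove a non-asymptotic guarantee that needs neither hypothesis. It covers every i.i.d. ensemble, every test distribution and any number of classes, provided that one random offset of arbitrarily small size $\delta$ is added to the vote proportions and then held fixed. With high probability over the offset, the mean squared Wasserstein errors of the method, measured on the $\sqrt t$ scale, have a bounded sum over all doublings of $t$ beyond $\delta^{-2}$. Hence the method is off by $\eta$ at only $O(\eta^{-2})$ doublings, uniformly over ensembles. We show that no method can improve this order. We also show that without the offset no method is consistent for all ensembles, even under the smoothness assumption.

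## 1 Introduction

Bagging and Random Forests [Bre96, Bre01] predict by a plurality vote of $t$ randomized classifiers. For a fixed training set, the error rate $\mathrm{Err}_t$ of the vote fluctuates around the error rate $\mathrm{err}$ of the infinite ensemble. A principled choice of $t$ requires the law of $\mathrm{Err}_t-\mathrm{err}$.

Lopes [Lop15, Lop19] estimates this law by a bootstrap that treats the classifiers as black boxes. His consistency theorem, however, replaces them by a surrogate with the same marginal votes and one particular dependence across test points. The variance of $\mathrm{Err}_t$ depends on that dependence, so the theorem leaves open whether the method works for the forests that are actually used. In this paper we determine what can be guaranteed for a black box ensemble.

### 1.1 Motivations

- **Unknown dependence.** The joint law of a tree's votes at different test points is complicated, and it cannot be assumed to vary regularly near the decision boundary.
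- **Finite ensembles.** On a fixed training set, Breiman's algorithm can produce only finitely many trees. The expected vote proportions then have no density, and the limit $t\to\infty$ says little about realistic sizes. A theorem for this algorithm should be non-asymptotic and should allow atoms.
- **Extrapolation.** The $1/\sqrt t$ rule is used to look far beyond the trained ensemble, so its error should be controlled over long ranges of $t$.

### 1.2 Problem setup

**Ensembles.** The training set is fixed and suppressed. The test point $(X,Y)$ has an arbitrary law $\nu$ on $\mathcal X\times\{1,\dots,k\}$, with $k\ge2$. The classifiers are $Q_i(x)=g(x,\xi_i)$, where the $\xi_i$ are i.i.d. in a standard Borel space, and $g$ is a jointly measurable map into the probability vectors of $\mathbb R^k$. Hard votes are standard basis vectors, and soft votes are also allowed. Put
$$\bar Q_t=\frac1t\sum_{i=1}^tQ_i,\qquad \vartheta(x)=\mathbb E\,Q_1(x).$$

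**Error rates.** For $q\in\mathbb R^k$, the margin of class $y$ is $\mathrm{mg}_y(q)=q_y-\max_{l\ne y}q_l$. Given an *offset* $c\in\mathbb R^k$, the ensemble predicts the largest coordinate of $\bar Q_t(x)+c$, and ties count as errors. Thus we define
$$\mathrm{Err}(q)=\nu\{(x,y):\mathrm{mg}_y(q(x)+c)\le0\},\qquad \mathrm{Err}_t=\mathrm{Err}(\bar Q_t),\qquad \mathrm{err}=\mathrm{Err}(\vartheta).$$
The ordinary plurality vote is the case $c=0$.

**The offset.** We draw $c$ uniformly from $[0,\delta]^k$, for any chosen $\delta>0$. It is drawn once and used for all test points and all $t$. Every law below is conditional on $c$, so the offset does not smooth the functional $\mathrm{Err}$.

Let $\gamma(x,y)=|\mathrm{mg}_y(\vartheta(x))|$, and let $\rho$ be any number such that
$$\nu\{\gamma\le r\}\le\rho r\quad\text{for all } r\ge\delta. \tag{1}$$
This is not a restriction, because $\rho=1/\delta$ always qualifies. Under the density assumption of [Lop15], one value of $\rho$ works for every $\delta$. The offset changes $\mathrm{err}$ by at most $\nu\{\gamma\le\delta\}$.

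### 1.3 Contributions

**A universal bound and its optimality.** Theorem 1 bounds the sum, over infinitely many ranges of $t$, of the worst squared error of bootstrap extrapolation in each range. The bound depends on the problem only through $\rho\log k$. It also covers a finite held-out set and finitely many bootstrap replicates. As a consequence, for every ensemble, the central limit theorem and bootstrap consistency hold at almost every offset. Theorem 2 shows that the resulting number of exceptional ensemble sizes has the best order available to any method, and that the offset cannot be removed.

**An oscillation inequality.** In this generality $\mathrm{Err}$ need not be continuous, so we do not use the functional delta method. We linearize $\mathrm{Err}$ separately at each scale $t^{-1/2}$. As a function of the offset, the linearization error at one test point has integral zero, and it behaves like a wavelet. Errors at different scales are therefore nearly orthogonal. Theorem 3 makes this precise for arbitrary dependence between votes.

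### 1.4 Related work

For two classes and smooth vote densities, the mean of $\mathrm{Err}_t$ is studied in [NJ01], and its mean and variance in [Lop20, CS17]. Other criteria for choosing $t$ appear in [HMS13, PDL26]. The closest results to ours are the consistency theorem of [Lop15, Lop19] and the non-asymptotic theorem of [LWL20]. The latter allows general ensembles, but it concerns squared error in regression, which is a smooth functional. The former holds at $c=0$, so it is not a special case of Theorem 1.

Level set functionals are Hadamard differentiable at regular values of a smooth function on a Euclidean domain [CFL18]. The bootstrap can fail at points of non-differentiability [Düm93, FS19], and it is a classical idea that its failures are confined to small sets of parameters [PvZ96, Ber97]. Those results on exceptional sets are qualitative. We know of no earlier uniform bound on the number of scales at which the bootstrap of an ensemble's error rate can fail.

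Our tools have several sources. Square summability of linearization errors is the principle of quantitative differentiation [Dor85]. Oscillation inequalities come from ergodic theory [Bou89, JKRW98]. Our Fourier computation resembles velocity averaging [GLPS88], and we use Sobolev embedding in the scale parameter as in [Ste76]. The random offset is in the spirit of smoothed analysis [ST04].

### 1.5 Outline

Section 2 describes the method. Section 3 states the results and proves the main bound. The appendices contain the supporting estimates and the lower bounds.

### 1.6 Notation and terminology

The letter $C$ denotes absolute constants. The symbols $\mathbb P$, $\mathbb E$ and $\|\cdot\|_2$ are used with $c$ fixed, while $\mathbb P_c$ and $\mathbb E_c$ refer to the offset. We write $\mathcal W$ for the quadratic Wasserstein distance, which dominates the difference of standard deviations. The $N(0,\epsilon^2)$ density is $\phi_\epsilon$, with $\phi=\phi_1$. Lebesgue measure is $|\cdot|$, and $|\mu|$ is the total mass of a measure $\mu$.

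The maximal function is $M\mu(\tau)=\sup_{r>0}\mu[\tau-r,\tau+r]/(2r)$. We use three standard facts [Ste70]. First, $|\{M\mu>\lambda\}|\le C|\mu|/\lambda$. Second, $M$ is bounded on $L^2(\mathbb R)$. Third, if $\Theta\ge0$ is even and non-increasing on $(0,\infty)$, then
$$\int\epsilon^{-1}\Theta\big((\tau-z)/\epsilon\big)\,d\mu(z)\le\|\Theta\|_{L^1}M\mu(\tau). \tag{2}$$

## 2 Method

### 2.1 Bootstrapping $\mathrm{Err}_t$

Apart from the offset, the method is that of [Lop15]. Let $\xi_1^*,\dots,\xi_t^*$ be sampled with replacement from $\xi_1,\dots,\xi_t$. Let $\bar Q_t^*$ be the corresponding average, and put $\mathrm{Err}_t^*=\mathrm{Err}(\bar Q_t^*)$. The target law and its ideal bootstrap estimate are
$$\Lambda_t=\mathcal L\big(\sqrt t(\mathrm{Err}_t-\mathrm{err})\big),\qquad \hat\Lambda_t=\mathcal L\big(\sqrt t(\mathrm{Err}_t^*-\mathrm{Err}_t)\mid\xi_1,\dots,\xi_t\big).$$

In practice $\nu$ is replaced by the empirical law of $n$ i.i.d. held-out points from $\nu$, independent of everything else. This gives a functional $\widehat{\mathrm{Err}}$ and the following algorithm for $s$ trained classifiers.

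**For** $b=1,\dots,B$:

- Resample $s$ classifiers with replacement and form $\bar Q_s^*$.
- Record $z_b=\sqrt s\,\big(\widehat{\mathrm{Err}}(\bar Q_s^*)-\widehat{\mathrm{Err}}(\bar Q_s)\big)$.

**Return:** the empirical law $\hat\Lambda_s^{n,B}$ of $z_1,\dots,z_B$.

### 2.2 Extrapolation along a schedule

Extrapolating from size $s$ to size $t$ means using $\hat\Lambda_s$ as an estimate of $\Lambda_t$. A *schedule* is a deterministic sequence of positive integers with
$$t_1\ge\delta^{-2},\qquad t_{j+1}\ge2t_j.$$
Its $j$th *stage* is $T_j=\{t_j,\dots,t_{j+1}\}$. Stages may be arbitrarily long. The worst error within a stage is
$$D_j=D_j(c)=\max_{s\in T_j}\ \mathbb E\max_{t\in T_j}\mathcal W^2(\hat\Lambda_s,\Lambda_t).$$
The case $s=t$ is the bootstrap without extrapolation.

## 3 Main Results

### 3.1 A universal bound

**Theorem 1.** *Consider any ensemble, any test distribution, any $\delta>0$, any $\rho$ satisfying (1), and any schedule.*

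*(a) For every $\lambda>0$,*
$$\mathbb P_c\Big(\sum_{j=1}^\infty D_j>\lambda^2\Big)\le\frac{C\rho\log k}{\lambda}.$$

*(b) The same bound holds if $\hat\Lambda_s$ is replaced in $D_j$ by $\hat\Lambda_s^{n,B}$ with $B\ge j^2$, and the sum is restricted to the stages with $t_{j+1}\le(\rho n)^2$.*

Outside the exceptional event, at most $\lambda^2/\eta^2$ stages have $D_j\ge\eta^2$, simultaneously for all $\eta>0$. Two further consequences follow.

**Corollary 1 (Universal consistency).** *For every ensemble and every test distribution, Lebesgue-almost every $c\in\mathbb R^k$ has the following property. There is a finite $\sigma\ge0$ such that, as $t\to\infty$,*
$$\mathcal W\big(\Lambda_t,N(0,\sigma^2)\big)\to0\qquad\text{and}\qquad\mathbb E\,\mathcal W^2\big(\hat\Lambda_t,N(0,\sigma^2)\big)\to0.$$

**Corollary 2 (Coverage).** *Let $\hat q_s$ be the $(1-\alpha)$-quantile of the absolute value under $\hat\Lambda_s$. For $s,t\in T_j$ and $\eta>0$,*
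$$\mathbb P\Big(|\mathrm{Err}_t-\mathrm{err}|>\frac{\hat q_s+\eta}{\sqrt t}\Big)\le\alpha+\frac{2\sqrt{D_j}}{\eta}.$$

**Remarks.** When $\sum_jD_j\le\lambda^2$, the excess over $\alpha$ averages to at most $2\lambda/(\eta\sqrt J)$ over the first $J$ stages. The theorem does not identify the exceptional stages, and we do not optimize $C$ or treat out-of-bag estimates. For a forest with finitely many possible trees, Corollary 1 holds with $\sigma=0$. The informative statement for such a forest is Theorem 1, which does not depend on the number of possible trees.

### 3.2 Optimality

Call an ensemble and a test distribution a *smooth problem* if $k=2$, the votes are hard, and $\vartheta_1(X)$ has a $C^\infty$ density on $[0,1]$ bounded by 2, given each class of positive probability. These classes satisfy the density assumption of [Lop15], and (1) holds with $\rho=2$ for every $\delta$.

Let $\sigma_t$ be the standard deviation of $\Lambda_t$. An *estimator* is any sequence of measurable functions $\tilde\sigma_t$ of $(Q_1,\dots,Q_t,c)$. It may use full knowledge of $\nu$.

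**Theorem 2.** *There is an absolute constant $\kappa>0$ with the following property. Call a size $t$ $\eta$-bad if $\mathbb P(|\tilde\sigma_t-\sigma_t|\ge\eta)\ge\kappa$. Then, for every estimator:*

*(a) If $0<\delta\le1/8$ and $0<\eta\le\kappa$, there is a smooth problem for which, with $\mathbb P_c$-probability at least $\kappa$, at least $\kappa/\eta^2$ powers of two $t\ge\delta^{-2}$ are $\eta$-bad.*

*(b) There is a smooth problem for which, at $c=0$, infinitely many powers of two are $\kappa$-bad.*

**Remarks.** Apply Theorem 1 to the schedule of all powers of two that are at least $\delta^{-2}$. If $t_j$ is $\eta$-bad for the bootstrap standard deviation, then $D_j\ge\kappa\eta^2$. On smooth problems the bootstrap therefore has at most $\lambda^2/(\kappa\eta^2)$ such sizes, with probability at least $1-C/\lambda$. By part (a), this order is minimax optimal. Part (b) shows that at $c=0$ the first order model cannot simply be dropped from [Lop15], whatever method is used.

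### 3.3 An oscillation inequality

The core result concerns one real threshold $\tau$. Let $\nu_0$ be a finite measure on $\mathcal X$, and let $m:\mathcal X\to\mathbb R$ be measurable. Let $w(x,\xi)$ be jointly measurable, with $|w|\le2$ and $\mathbb E\,w(x,\xi_1)=0$. Write $\bar w_t(x)=t^{-1}\sum_{i\le t}w(x,\xi_i)$. Define the influence function at scale $t^{-1/2}$ and its remainder by
$$\psi_t(\tau,\xi)=\int w(x,\xi)\,\phi_{1/\sqrt t}(\tau-m(x))\,d\nu_0(x),$$
$$R_t(\tau)=\sqrt t\,\big(\nu_0\{m+\bar w_t\ge\tau\}-\nu_0\{m\ge\tau\}\big)-\frac1{\sqrt t}\sum_{i=1}^t\psi_t(\tau,\xi_i).$$
Define $\bar w_t^*$ and $R_t^*$ by replacing each $\xi_i$ with $\xi_i^*$. For a triple of such sequences, use the norm
$$\|(\psi,R,R^*)\|_\star^2=\sup_t\|\psi_t\|_\infty^2+\sum_j\max_{s,t\in T_j}\Big(\|\psi_s-\psi_t\|_2^2+\|R_t\|_2^2+\|R_t^*\|_2^2\Big),$$
where the norms of $\psi_t$ are taken in the variable $\xi$.

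**Theorem 3 (Oscillation inequality).** *For every schedule and every $\lambda>0$,*
$$\big|\{\tau\in\mathbb R:\|(\psi(\tau),R(\tau),R^*(\tau))\|_\star>\lambda\}\big|\le C|\nu_0|/\lambda.$$

The proof is in Section 3.5.

### 3.4 Linearizing the error rate

The linear terms are handled by the following lemma.

**Lemma 1.** *Let $Z_1,\dots,Z_t$ be i.i.d. centered vectors in $\mathbb R^d$, $d\le2$, with norm at most $\beta$ and covariance $\Sigma$. Put $S=t^{-1/2}\sum_i Z_i$, and let $S^*$ be the same sum over a bootstrap resample. Then each of*
$$\mathcal W^2(\mathcal L(S),N(0,\Sigma)),\quad \mathbb E\,\mathcal W^2(\mathcal L(S^*-S\mid Z_1,\dots,Z_t),N(0,\Sigma)),\quad\mathcal W^2(\mathcal L(S^*),N(0,2\Sigma))$$
*is at most $C\beta^2t^{-1/2}$.*

*Proof.* Zhai [Zha18, Theorem 1.1] shows that $\mathcal W(\mathcal L(S),N(0,\Sigma))\le5\sqrt d\,\beta(1+\log t)/\sqrt t$. This gives the first bound. For the second, apply it conditionally, with $2\beta$ and the sample covariance $\hat\Sigma$. Then use
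$$\mathcal W^2(N(0,\hat\Sigma),N(0,\Sigma))\le\|\hat\Sigma^{1/2}-\Sigma^{1/2}\|_F^2\le d\,\|\hat\Sigma-\Sigma\|_{\rm op},$$
whose mean is at most $C\beta^2t^{-1/2}$. By the second bound, $\mathcal L(S^*)$ is within $C\beta t^{-1/4}$ of $\mathcal L(S)*N(0,\Sigma)$. The first bound now gives the third. ∎

**Concluding the proof of Theorem 1(a).** Fix a class $y$. Let $l^*=l^*(x)$ be the smallest maximizer of $\vartheta_l(x)+c_l$ over $l\ne y$. Define
$$m_y=\vartheta_{l^*}+c_{l^*}-\vartheta_y,\qquad w_y=(g_{l^*}-g_y)-(\vartheta_{l^*}-\vartheta_y),\qquad\nu_y(\cdot)=\nu\{X\in\cdot\,,\ Y=y,\ \gamma\le2\delta\}.$$
None of these depends on $c_y$, and $\mathrm{mg}_y(\vartheta+c)=c_y-m_y$. Define $\Gamma_t$ by
$$\sqrt t(\mathrm{Err}_t-\mathrm{err})=\sum_{y=1}^k\sqrt t\,\big(\nu_y\{m_y+\bar w_{y,t}\ge c_y\}-\nu_y\{m_y\ge c_y\}\big)+\Gamma_t, \tag{3}$$
and define $\Gamma_t^*$ likewise with $\mathrm{Err}_t^*$ and $\bar w^*_{y,t}$. Proposition 1 in Appendix A gives
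$$\mathbb E_c\|(0,\Gamma,\Gamma^*)\|_\star\le C\rho\log k. \tag{4}$$

Let $(\psi^y,R^y,R^{*y})$ be the triple of Section 3.3 for $(\nu_y,m_y,w_y)$ at $\tau=c_y$, and let $A_y$ be its norm. Condition on the other coordinates of $c$ and apply Theorem 3. This gives $\mathbb P_c(A_y>\lambda)\le a_y/\lambda$, where $a_y=C|\nu_y|/\delta$. By (1), $\sum_ya_y\le C\rho$.

We add these bounds by the truncation argument of [SW69]. The probability that some $A_y$ exceeds $\lambda$ is at most $C\rho/\lambda$. The terms with $A_y\le\lambda/(2k)$ sum to at most $\lambda/2$. For the remaining terms,
$$\mathbb E_c\big[A_y1\{\lambda/(2k)<A_y\le\lambda\}\big]\le a_y(1+\log 2k).$$
Markov's inequality gives
$$\mathbb P_c\Big(\sum_yA_y>\lambda\Big)\le C\rho\log k/\lambda. \tag{5}$$

Put $\Psi_t=\sum_y\psi_t^y$, $\mathcal R_t=\Gamma_t+\sum_yR_t^y$ and $\mathcal R_t^*=\Gamma_t^*+\sum_yR_t^{*y}$. By (4) and (5), the norm $A=\|(\Psi,\mathcal R,\mathcal R^*)\|_\star$ satisfies $\mathbb P_c(A>\lambda)\le C\rho\log k/\lambda$. Also, (3) yields
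$$\sqrt t(\mathrm{Err}_t-\mathrm{err})=t^{-1/2}\sum_{i\le t}\Psi_t(\xi_i)+\mathcal R_t,$$
$$\sqrt s(\mathrm{Err}^*_s-\mathrm{Err}_s)=s^{-1/2}\sum_{i\le s}\big(\Psi_s(\xi_i^*)-\Psi_s(\xi_i)\big)+\mathcal R_s^*-\mathcal R_s.$$
Each $\Psi_t$ is centered and bounded by $A$. With $N_t=N(0,\|\Psi_t\|_2^2)$, Lemma 1 gives
$$\mathcal W^2(\Lambda_t,N_t)+\mathbb E\,\mathcal W^2(\hat\Lambda_t,N_t)\le C\big(\|\mathcal R_t\|_2^2+\|\mathcal R^*_t\|_2^2+A^2t^{-1/2}\big). \tag{6}$$
Finally, $\mathcal W(N_s,N_t)\le\|\Psi_s-\Psi_t\|_2$ and $\sum_jt_j^{-1/2}\le C$. The triangle inequality gives $\sum_jD_j\le CA^2$. ∎

### 3.5 Proof of Theorem 3

Let $\mu$ be the image of $\nu_0$ under $m$. Define the kernel
$$K(v,z)=1\{z\ge v\}-1\{0\ge v\}-z\phi(v),$$
which has integral zero in $v$. Then
$$R_t(\tau)=\sqrt t\int K\big(\sqrt t(\tau-m),\sqrt t\,\bar w_t\big)\,d\nu_0. \tag{7}$$

To compare scales, we replace $\sqrt t\,\bar w_t$ by a process that does not depend on $t$. Let $G(x)$ be a jointly measurable centered Gaussian process with the covariance of $w$. One is obtained by expanding $w(x,\cdot)$ in an orthonormal basis and replacing the basis by i.i.d. standard normals. We regard $G(x)$ as an element of the separable Hilbert space $H$ of square integrable functions of these normals, with norm $\|\cdot\|$. Define
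$$\mathsf R(\epsilon,\tau)=\int\epsilon^{-1}K\Big(\frac{\tau-m}{\epsilon},G\Big)d\nu_0,\qquad\mathsf P(\epsilon,\tau)=\int\phi_\epsilon(\tau-m)\,G\,d\nu_0.$$
Both are continuous in $\epsilon$ as $H$-valued functions, by dominated convergence, because $G(x)$ has no atom away from zero. With $\epsilon_j=t_j^{-1/2}$, define a seminorm on pairs of $H$-valued functions of $\epsilon$ by
$$\mathcal N(\mathsf R,\mathsf P)^2=\sum_{i\in\mathbb Z}\ \sup_{2^i\le\epsilon\le2^{i+1}}\|\mathsf R(\epsilon)\|^2+\sum_j\ \sup_{\epsilon,\epsilon'\in[\epsilon_{j+1},\epsilon_j]}\|\mathsf P(\epsilon)-\mathsf P(\epsilon')\|^2. \tag{8}$$
Write $\mathcal S_G(\tau)$ for its value at $\tau$.

By equality of covariances, $\|\psi_s-\psi_t\|_2=\|\mathsf P(s^{-1/2})-\mathsf P(t^{-1/2})\|$. By (2), $\|\psi_t\|_\infty\le2M\mu$. Proposition 2 in Appendix B gives
$$\|R_t(\tau)\|_2^2\le\|\mathsf R(t^{-1/2},\tau)\|^2+Ct^{-1/24}M\mu(\tau)^2, \tag{9}$$
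and the same bound for $R_t^*$ with $\sqrt2G$ in place of $G$. A dyadic range of $\epsilon$ meets at most four stages, so
$$\|(\psi,R,R^*)\|_\star\le C\big(\mathcal S_G+\mathcal S_{\sqrt2G}+M\mu\big).$$
It therefore suffices to prove that
$$|\{\mathcal S_G>\lambda\}|\le C|\mu|/\lambda \tag{10}$$
whenever $G$ has variances at most 8. Steps 1 and 2 show that
$$\int\mathcal S_G^2\,d\tau\le C\|f\|_{L^2}^2\quad\text{if $\mu$ has a density } f\in L^2. \tag{11}$$
Steps 3 and 4 deduce (10) for general $\mu$.

**Step 1: the remainder in $L^2$.** For bounded measurable $a:\mathcal X\to H$, the image of $a\,d\nu_0$ under $m$ has an $H$-valued density of norm at most $f\sup_x\|a(x)\|$. After complexifying $H$, Plancherel's theorem gives
$$\int\Big\|\int e^{-\mathrm i\omega m}a\,d\nu_0\Big\|^2d\omega\le2\pi\|f\|_{L^2}^2\sup_x\|a(x)\|^2. \tag{12}$$
The Fourier transform of $\mathsf R(\epsilon,\cdot)$ at $\omega$ is $\int e^{-\mathrm i\omega m}\hat K(\epsilon\omega,G)\,d\nu_0$, where
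$$\hat K(u,z)=\int_0^ze^{-\mathrm iuv}dv-ze^{-u^2/2}.$$
Apply Plancherel's theorem in $\tau$, substitute $u=\epsilon\omega$ for fixed $\omega$, and then apply (12) for fixed $u$. The result is
$$\int_0^\infty\!\!\int\|\mathsf R(\epsilon,\tau)\|^2d\tau\frac{d\epsilon}\epsilon\le\|f\|_{L^2}^2\int_{\mathbb R}\sup_x\|\hat K(u,G(x))\|^2\frac{du}{|u|}. \tag{13}$$
Direct calculation shows that
$$|\hat K|\le|u|(z^2+|z|),\qquad|\hat K|\le\frac{2+|z|}{|u|},$$
$$|u\,\partial_u\hat K|=\Big|ze^{-\mathrm iuz}-\int_0^ze^{-\mathrm iuv}dv+zu^2e^{-u^2/2}\Big|\le3|z|.$$
Hence $\|\hat K(u,G(x))\|\le C\min(|u|,|u|^{-1})$, and (13) is at most $C\|f\|_{L^2}^2$. For $0<h\le1$, the same estimates give
$$\|\hat K(2^hu,G(x))-\hat K(u,G(x))\|^2\le C\min(h,|u|,|u|^{-1})^2\le Ch^{3/2}\min(|u|,|u|^{-1})^{1/2}.$$
Put $F_\tau(r)=\|\mathsf R(2^r,\tau)\|$. Repeating (13) for $\mathsf R(2^h\epsilon,\tau)-\mathsf R(\epsilon,\tau)$ gives
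$$\iint|F_\tau(r+h)-F_\tau(r)|^2\,dr\,d\tau\le Ch^{3/2}\|f\|_{L^2}^2.$$
Apply the Sobolev embedding $W^{2/3,2}(0,1)\subset C[0,1]$ [DPV12, Theorem 8.2] on each unit interval. For continuous $F$, it gives
$$\sum_i\sup_{[i,i+1]}F^2\le C\int F^2dr+C\int_0^1h^{-7/3}\int|F(r+h)-F(r)|^2dr\,dh.$$
Since $\int_0^1h^{3/2-7/3}dh<\infty$, the first sum in (8) has integral at most $C\|f\|_{L^2}^2$.

**Step 2: the linear term in $L^2$.** We have $\mathsf P(\epsilon,\cdot)=\phi_\epsilon*b$, where the $H$-valued function $b$ satisfies $\|b\|\le Cf$. For each $j$, split $b=b_j^-+b_j^0+b_j^+$ according to the frequency ranges
$$|\omega|\le1/\epsilon_j,\qquad1/\epsilon_j<|\omega|\le1/\epsilon_{j+1},\qquad|\omega|>1/\epsilon_{j+1}.$$
The oscillation of $\phi_\epsilon*b_j^0$ over $\epsilon\in[\epsilon_{j+1},\epsilon_j]$ is at most $2M(\|b_j^0\|)$. The $b_j^0$ are orthogonal, so these terms contribute at most $C\|f\|_{L^2}^2$.

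For $b'=b_j^\pm$, the Cauchy–Schwarz inequality bounds the squared oscillation by each of
$$\epsilon_j\int_0^{\epsilon_j}\|\partial_\epsilon\phi_\epsilon*b'\|^2d\epsilon\qquad\text{and}\qquad\frac1{\epsilon_{j+1}}\int_0^\infty\epsilon^2\|\partial_\epsilon\phi_\epsilon*b'\|^2d\epsilon.$$
Use the first for $b_j^-$ and the second for $b_j^+$. The Fourier transform of $\partial_\epsilon\phi_\epsilon$ is $-\epsilon\omega^2e^{-\epsilon^2\omega^2/2}$, which has modulus at most $|\omega|$. The total contribution is therefore at most
$$C\int\|\hat b(\omega)\|^2\sum_j\Big((\epsilon_j\omega)^21\{\epsilon_j|\omega|\le1\}+\frac{1\{\epsilon_{j+1}|\omega|>1\}}{\epsilon_{j+1}|\omega|}\Big)d\omega.$$
The inner sum is bounded because $\epsilon_{j+1}\le\epsilon_j/\sqrt2$. This proves (11).

**Step 3: moving one test point.** Let $\mathcal K_x(u)$ be the pair of functions $\epsilon\mapsto\big(\epsilon^{-1}K(u/\epsilon,G(x)),\ \phi_\epsilon(u)G(x)\big)$. We claim that
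$$\mathcal N\big(\mathcal K_x(u)-\mathcal K_x(u')\big)\le Ch^{1/2}|u|^{-3/2}\quad\text{if } u\ne0\text{ and }h:=|u-u'|\le|u|/2. \tag{14}$$
Away from zero, a centered Gaussian law of variance at most 8 has a density bounded by
$$C|z|^{-1}(1+|z|)^{-4}. \tag{15}$$
Since $u$ and $u'$ have the same sign, (15) and the decay of $\phi'$ give
$$\epsilon^{-2}\|K(u/\epsilon,G(x))-K(u'/\epsilon,G(x))\|^2\le C\frac h{|u|}\cdot\frac{\epsilon^2}{(\epsilon+|u|)^4}.$$
The first sum in (8) is thus at most $Ch/|u|^3$. The square root of the second sum is at most the total variation in $\epsilon$. By scaling, $\int_0^\infty|\partial_\epsilon\partial_z\phi_\epsilon(z)|\,d\epsilon=C/z^2$, so this total variation is at most $Ch/u^2$. Both bounds are consistent with (14), which proves the claim.

**Step 4: a Calderón–Zygmund decomposition.** Let $\mathcal I$ be the family of maximal half-open dyadic intervals $I$ with $\mu(I)>\lambda|I|$. They are disjoint, they satisfy $\mu(I)\le2\lambda|I|$, and their total length is at most $|\mu|/\lambda$. Every dyadic interval either lies in their union or has mass at most $\lambda$ times its length. Hence the restriction of $\mu$ to the complement of their union has a density bounded by $\lambda$.

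We spread the mass in each $I$ evenly, while keeping the process $G$. On $\mathcal X\times[0,1)$, with the product of $\nu_0$ and Lebesgue measure, put
$$\tilde m(x,z)=\begin{cases}\inf I+z|I|&\text{if }m(x)\in I\in\mathcal I,\\ m(x)&\text{otherwise,}\end{cases}\qquad\tilde G(x,z)=G(x).$$
The image measure under $\tilde m$ has mass $|\mu|$ and density at most $2\lambda$. By (11) and Chebyshev's inequality, the corresponding function $\tilde{\mathcal S}$ satisfies $|\{\tilde{\mathcal S}>\lambda/2\}|\le C|\mu|/\lambda$.

Let $\Omega$ be the union of the concentric fivefold enlargements of the intervals in $\mathcal I$, so that $|\Omega|\le5|\mu|/\lambda$. For $\tau\notin\Omega$, Minkowski's inequality and (14) give
$$\mathcal S_G(\tau)\le\tilde{\mathcal S}(\tau)+C\sum_{I\in\mathcal I}\int_I|I|^{1/2}|\tau-z|^{-3/2}d\mu(z).$$
Here $|\tau-z|\ge2|I|$, so the last term has integral at most $C|\mu|$ over $\Omega^c$. Markov's inequality proves (10). ∎

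## 4 Appendix

### A Only the strongest competing class matters

Put $e_t(x)=\|\bar Q_t(x)-\vartheta(x)\|_\infty$, and define $e_t^*$ with $\bar Q_t^*$. The Euclidean norm of $\bar Q_t(x)-\vartheta(x)$ has mean at most $t^{-1/2}$, and changing one classifier changes it by at most $\sqrt2/t$. Conditionally on the ensemble, the same is true of $\bar Q_t^*(x)-\bar Q_t(x)$. The bounded differences inequality therefore gives
$$\mathbb P(e_t(x)\ge r)+\mathbb P(e_t^*(x)\ge r)\le C\min\big(1,(\sqrt t\,r)^{-6}\big). \tag{16}$$

**Proposition 1.** *Inequality (4) holds.*

*Proof.* We treat $\Gamma_t$, and the argument for $\Gamma_t^*$ is identical. The margin is 2-Lipschitz for the supremum norm, and the offset changes it by at most $\delta$.

A point with $\gamma>2\delta$ contributes to $\Gamma_t$ only if $2e_t\ge\gamma/2$. By Minkowski's inequality, (16) and (1), these points contribute at most
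$$C\sqrt t\int_{\gamma>2\delta}(\sqrt t\,\gamma)^{-3}d\nu\le\frac{C\rho}{t\delta^2}$$
to $\|\Gamma_t\|_2$.

Now take $(x,y)$ with $\gamma\le2\delta$. Let $\Delta$ be the gap between the two largest values of $\vartheta_l(x)+c_l$, $l\ne y$, with $\Delta=\infty$ if $k=2$. Put $d=\max(\Delta,|c_y-m_y|)$. If $2e_t<\Delta$, then $l^*$ remains the strongest competitor, so the error indicator equals $1\{m_y+\bar w_{y,t}\ge c_y\}$. If $2e_t<|c_y-m_y|$, then both indicators equal $1\{m_y\ge c_y\}$. So the point contributes only if $2e_t\ge d$.

For $i\ge0$, put $r_i=2^{-i/2}\delta$. On the block $2^i\le t\delta^2<2^{i+1}$, we obtain
$$\|\Gamma_t\|_2\le b_i:=C\rho2^{-i}+\frac C{r_i}\int_{\gamma\le2\delta}\min\big(1,(r_i/d)^3\big)\,d\nu.$$
The pair $(\Delta,m_y)$ is independent of $c_y$. A union bound over pairs of competing classes gives $\mathbb P_c(d\le r)\le(2r/\delta)\min(1,k^2r/\delta)$. Consequently,
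$$\mathbb E_c\min\big(1,(r/d)^3\big)=\int_1^\infty3u^{-4}\,\mathbb P_c(d\le ru)\,du\le\frac{6r}\delta\min(1,k^2r/\delta).$$
Since $\nu\{\gamma\le2\delta\}\le2\rho\delta$, we get $\mathbb E_cb_i\le C\rho\min(1,k^22^{-i/2})$. Each block meets at most two stages, so $\|(0,\Gamma,\Gamma^*)\|_\star\le2\sum_ib_i$. Taking expectations proves (4). ∎

### B Gaussian approximation error is summable

**Proposition 2.** *Inequality (9) holds, as does its analogue for $R_t^*$ and $\sqrt2G$.*

*Proof.* We may assume $M\mu(\tau)<\infty$. Then $v(x)=\sqrt t(\tau-m(x))$ is nonzero for $\nu_0$-almost every $x$. Fix two such points $x,x'$. By Lemma 1, we can couple $(S,S')=\sqrt t(\bar w_t(x),\bar w_t(x'))$ with a copy $(Z,Z')$ of $(G(x),G(x'))$, with mean squared distance at most $Ct^{-1/2}$.

Write $v=v(x)$ and $v'=v(x')$. By (15), $\mathbb P(|Z-v|\le h)\le Ch/|v|$ for every $h>0$. Taking $h=t^{-1/6}$ gives
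$$\|K(v,S)-K(v,Z)\|_2^2\le C\big(\mathbb P(|S-Z|>h)+h/|v|+t^{-1/2}\big)\le Ct^{-1/6}(1+1/|v|).$$
The variables $S$ and $Z$ have bounded sixth moments, and $|K(v,z)|\le1\{|z|\ge|v|\}+|z|\phi(v)$. Hence
$$\|K(v,S)\|_2+\|K(v,Z)\|_2\le C(1+|v|)^{-3}.$$
The geometric mean of these two bounds on the norm gives
$$\|K(v,S)-K(v,Z)\|_2\le Ct^{-1/24}\Theta(v),\qquad\Theta(v)=(1+1/|v|)^{1/4}(1+|v|)^{-3/2}.$$
The same estimates hold at $x'$. By the Cauchy–Schwarz inequality,
$$\big|\mathbb E[K(v,S)K(v',S')]-\mathbb E[K(v,Z)K(v',Z')]\big|\le Ct^{-1/24}\Theta(v)\Theta(v').$$
The left side does not depend on the coupling. Multiply by $t$, integrate over $(x,x')$, and use (7). Since $\Theta$ is integrable and decreasing in $|v|$, inequality (2) gives (9).

For $R_t^*$, use the third bound of Lemma 1. The sixth moment of $\sqrt t\,\bar w_t^*$ is bounded by applying Hoeffding's inequality to $\bar w_t$ and, conditionally, to $\bar w_t^*-\bar w_t$. ∎

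### C Proofs of Theorem 1(b) and the corollaries

**Proof of Theorem 1(b).** Let $\hat\Lambda_s^n$ be the law of one replicate $z_b$, given the ensemble and the held-out set. Put $\gamma_c(x,y)=|\mathrm{mg}_y(\vartheta(x)+c)|$. The error indicators of $\bar Q_s$ and $\bar Q_s^*$ at a point differ only if $2\max(e_s,e_s^*)\ge\gamma_c$. Couple the two laws through the same resample, and compute the variance over the held-out set. By (16),
$$\mathbb E\,\mathcal W^2(\hat\Lambda_s^n,\hat\Lambda_s)\le\frac Cn\int\min(s,\gamma_c^{-2})\,d\nu. \tag{17}$$

We have $\mathbb E_c\,\nu\{\gamma_c\le r\}\le4\rho r$ for all $r>0$. For $r>\delta$, this holds because $\gamma_c\le r$ implies $\gamma\le2r$. For $r\le\delta$, the event requires $\gamma\le2\delta$ and has $\mathbb P_c$-probability at most $2r/\delta$.

The right side of (17) is therefore increasing in $s$, with $\mathbb E_c$-mean at most $C\rho\sqrt s/n$. The sum of its maxima over the permitted stages has mean at most $C\rho^2$. That sum exceeds $\lambda^2$ with probability at most $\min(1,C\rho^2/\lambda^2)\le C\rho/\lambda$.

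Next, couple the $B$ replicates independently and optimally with draws from $N_s$. The empirical law of $B\ge3$ standard normals has mean squared $\mathcal W$-distance $O(\log\log B/B)$ from $N(0,1)$ [BL19]. This is at most $CB^{-3/4}$, a bound that also covers $B\le2$. Hence
$$\mathbb E\,\mathcal W^2(\hat\Lambda_s^{n,B},N_s)\le2\,\mathbb E\,\mathcal W^2(\hat\Lambda_s^n,N_s)+CA^2j^{-3/2}.$$
Combine this with (6) and (17), and sum over $j$ as in part (a). ∎

**Proof of Corollary 1.** Take an integer $\delta\ge1$ and $t_j=2^j$. The restriction $\gamma\le2\delta$ is then vacuous. For almost every $c\in[0,\delta]^k$ we have $A<\infty$, so the right side of (6) tends to zero. It remains to show that $\Psi_t$ converges in $L^2$.

Fix $y$ and the coordinates of $c$ other than $c_y$. Let $f_y$ be the density of the absolutely continuous part of the image of $\nu_y$ under $m_y$. The singular part, convolved with $\phi_\epsilon$, tends to zero almost everywhere as $\epsilon\to0$. Apply Lebesgue's differentiation theorem for Hilbert-valued functions to the other part. For almost every $c_y$, it gives
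$$\psi_t^y\ \longrightarrow\ f_y(c_y)\,\mathbb E\big[w_y(X,\cdot)\mid Y=y,\ m_y(X)=c_y\big]\quad\text{in }L^2.$$
By Fubini's theorem, the claim holds for almost every $c$ in the cube, with $\sigma$ the norm of the sum of these limits over $y$. Adding a constant to all coordinates of $c$ does not affect the vote. So the claim holds almost everywhere on $[-\delta/2,\delta/2]^k$, and we let $\delta\to\infty$. ∎

**Proof of Corollary 2.** Fix $u>0$. Let $q\ge0$ be the smallest number with $\Lambda_t\{|z|>q\}\le\alpha+u^2/\eta^2$. On the event $\mathcal W(\hat\Lambda_s,\Lambda_t)\le u$, an optimal coupling and Chebyshev's inequality give $\hat q_s+\eta\ge q$. Since $q$ is not random, the probability in question is at most $\alpha+u^2/\eta^2+D_j/u^2$. Now minimize over $u$. ∎

### D Proof of Theorem 2

**A family of smooth problems.** Fix a smooth function $\chi$ with compact support in $(0,1)$ that equals 1 on $[1/4,3/4]$. Choose $0<\theta_0\le1/16$ with $\theta_0\|\chi'\|_\infty\le1/2$. For $|\theta|\le\theta_0$, the map $H_\theta(z)=z+\theta\chi(z)$ is a diffeomorphism of $[0,1]$ with derivative at least $1/2$.

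Given a measurable $p:\mathbb R\to[0,1]$, let $X=(Z,S)$, where $Z$ is uniform on $[0,1]$ and the sign $S$ equals $+$ with probability $p(Z)$. Let $Y=1$, so that $\mathrm{Err}_t$ is a class-wise error rate. Let $\xi=(U^+,U^-)$ be a pair of independent uniforms. The classifier votes for class 1 at $(z,\pm)$ exactly when $U^\pm\le H_\theta(z)$. Then $\vartheta_1(X)=H_\theta(Z)$, so the problem is smooth for every $p$. The test distribution does not depend on $\theta$.

**The standard deviation.** Put $\tau=(1+c_2-c_1)/2\in[7/16,9/16]$ and $z_0=\tau-\theta$. Let $V^\pm$ be the order statistic of rank $\lfloor t\tau\rfloor+1$ among $U_1^\pm,\dots,U_t^\pm$. The vote errs at $(z,\pm)$ exactly when $H_\theta(z)<V^\pm$, and $\mathrm{err}=z_0$.

The variables $N^\pm=\sqrt t(V^\pm-\tau)$ are i.i.d., and their law does not depend on $\theta$. By the moments of the beta distribution, their fourth moments are bounded, and their standard deviation $\varsigma_t$ lies in $[1/4,1]$ for $t\ge C$. When both $|V^\pm-\tau|\le1/8$, we have
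$$\sqrt t(\mathrm{Err}_t-\mathrm{err})=\int_0^{N^+}p\big(z_0+\tfrac v{\sqrt t}\big)dv+\int_0^{N^-}\Big(1-p\big(z_0+\tfrac v{\sqrt t}\big)\Big)dv.$$
The complementary event has probability at most $Ce^{-t/C}$, and both sides are always $O(\sqrt t)$. Write $q(\alpha)=\sqrt{\alpha^2+(1-\alpha)^2}$. Comparison with $\alpha N^++(1-\alpha)N^-$ gives the implication
$$\Big|\int_0^r\Big(p\big(z_0+\tfrac v{\sqrt t}\big)-\alpha\Big)dv\Big|\le h(1+r^2)\ \text{ for all }r\in\mathbb R\quad\Longrightarrow\quad|\sigma_t-\varsigma_tq(\alpha)|\le C(h+1/t). \tag{18}$$

**A two-point bound.** Let $L$ be a sufficiently large power of two. The constants $C$ below do not depend on $L$. Put $\ell_j=L^{-2j}$ and $t_j=L^{4j+2}$, so that $t_j^{-1/2}=\ell_j/L$.

Each classifier is a fixed function of the two independent variables $H_\theta^{-1}(U^\pm)$, which have density $1+\theta\chi'$. If $|\theta-\theta'|\le4\ell_j$, the Kullback–Leibler divergence between the two laws of $t_j$ classifiers is therefore at most $CL^2$. The Bretagnolle–Huber inequality [Tsy09, Chapter 2] states that $P(E^c)+P'(E)\ge\frac12e^{-\mathrm{KL}(P,P')}$ for every event $E$. Take $\kappa\le\min(10^{-8},\frac14e^{-CL^2})$. Then, for fixed $p$ and $c$:

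> (†) If $|\theta-\theta'|\le4\ell_j$ and the two values of $\sigma_{t_j}$ differ by at least $2\eta$, then $t_j$ is $\eta$-bad for at least one of $\theta,\theta'$.

**Proof of (a).** Let $J=\lfloor(1000\eta)^{-2}\rfloor$ and $a=J^{-1/2}\ge1000\eta$. Choose $j_0\ge1$ with $t_{j_0}\ge\max(\delta^{-2},L/a)$. For $j_0\le j\le j_0+J$, we use the complex Riesz products of Salem and Zygmund [SZ47],
$$\Pi_j(z)=\prod_{j_0<i\le j}\big(1+\mathrm i\,a\cos(z/\ell_i)\big).$$
They satisfy $1\le|\Pi_j|\le2$ and $|\Pi_j'|\le4a/\ell_j$. For $\zeta\in\{1,\mathrm i\}$, put
$$p_j=\tfrac34+\tfrac1{16}\operatorname{Re}(\zeta\Pi_j)\in[5/8,7/8],\qquad p=p_{j_0+J}.$$

The trigonometric polynomial $\Pi_i-\Pi_{i-1}$ is bounded by $2a$, and all its frequencies have modulus at least $1/(2\ell_i)$. Bohr's inequality [Boh35] states that a trigonometric polynomial $u$ with no frequencies in $(-\omega,\omega)$ has a primitive bounded by $\pi\|u\|_\infty/(2\omega)$. Summing over $i>j$, the integral of $p-p_j$ over any interval has modulus at most $Ca\ell_{j+1}$.

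Together with the bound on $\Pi_j'$, this verifies (18) at $t=t_j$, with $\alpha=p_j(z_0)$ and $h=Ca/L$. For $j_0<j\le j_0+J$, we conclude that
$$\sigma_{t_j}=\varsigma_{t_j}\,q(p_j(z_0))+O(a/L).$$

Compare $\theta$ with $\theta'=\theta-\pi\ell_j$. The change reverses the sign of $\cos(z_0/\ell_j)$ and alters $\Pi_{j-1}(z_0)$ by $O(a/L^2)$. Hence
$$p_j(z_0)-p_j(z_0+\pi\ell_j)=\tfrac a8\cos(z_0/\ell_j)\operatorname{Re}\big(\mathrm i\zeta\Pi_{j-1}(z_0)\big)+O(a/L^2).$$
Call $(\theta,\zeta)$ *favorable* if
$$\theta\ge0,\qquad|\cos(z_0/\ell_j)|\ge1/2,\qquad|\operatorname{Re}(\mathrm i\zeta\Pi_{j-1}(z_0))|\ge1/\sqrt2.$$
Since $q'\ge1/4$ on $[5/8,7/8]$, the two values of $\sigma_{t_j}$ then differ by at least
$$\frac a{256\sqrt2}-\frac{Ca}L\ge\frac a{500}\ge2\eta.$$

Draw $(\theta,\zeta)$ uniformly from $[-\theta_0,\theta_0]\times\{1,\mathrm i\}$. For large $L$, the cosine condition holds for at least half of the values $\theta\ge0$. The last condition holds for at least one $\zeta$, because $|\Pi_{j-1}|\ge1$. So for each $c$ and $j$, the favorable set has probability at least $1/8$. By (†), each favorable pair or its translate makes $t_j$ $\eta$-bad. Thus $t_j$ is $\eta$-bad with probability at least $1/16$.

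By Fubini's theorem, for some $(\theta,\zeta)$ the $\mathbb E_c$-mean number of bad sizes among these $J$ sizes is at least $J/16$. That number is then at least $J/32\ge\kappa/\eta^2$ with $\mathbb P_c$-probability at least $1/32$. ∎

**Proof of (b).** Here $\tau=1/2$. For $b\in\{-1,1\}^{\mathbb N}$, define
$$x_j(b)=\tfrac12+\sum_{i\le j}b_i\ell_i,\qquad I_j(b)=[x_j(b)-\ell_j/2,\ x_j(b)+\ell_j/2],\qquad\theta(b)=-\sum_{i\ge1}b_i\ell_i.$$
The intervals form a nested binary tree, and distinct intervals of one level are disjoint. Define a single function $p$ by setting $p=3/4+b_j/4$ on $I_j(b)$ with its two children removed, and $p=1$ elsewhere.

For $\theta=\theta(b)$, we have $|z_0-x_j(b)|\le2\ell_{j+1}$. So $z_0+v/\sqrt{t_j}$ lies in $I_j(b)$ whenever $|v|\le L/4$. The two children account for a set of $v$ of measure $2/L$. Therefore (18) applies at $t=t_j$, with $\alpha=3/4+b_j/4$ and $h=4/L$.

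Flipping $b_j$ changes $\theta$ by $2\ell_j$. It changes $\sigma_{t_j}$ by at least
$$\tfrac14\big(q(1)-q(1/2)\big)-C/L\ge1/20.$$
By (†), if $b$ is uniformly random, then each $t_j$ is $\kappa$-bad with probability at least $1/2$. By the reverse Fatou lemma, some $b$ has infinitely many $\kappa$-bad sizes $t_j$. ∎

## References

[Ber97] R. Beran. Diagnosing bootstrap success. *Ann. Inst. Statist. Math.* 49, 1997.

[BL19] S. Bobkov and M. Ledoux. One-dimensional empirical measures, order statistics, and Kantorovich transport distances. *Mem. Amer. Math. Soc.* 261, 2019.

[Boh35] H. Bohr. Ein allgemeiner Satz über die Integration eines trigonometrischen Polynoms. *Prace Mat.-Fiz.* 43, 1935.

[Bou89] J. Bourgain. Pointwise ergodic theorems for arithmetic sets. *Publ. Math. IHÉS* 69, 1989.

[Bre96] L. Breiman. Bagging predictors. *Machine Learning* 24, 1996.

[Bre01] L. Breiman. Random forests. *Machine Learning* 45, 2001.

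[CFL18] V. Chernozhukov, I. Fernández-Val and Y. Luo. The sorted effects method: discovering heterogeneous effects beyond their averages. *Econometrica* 86, 2018.

[CS17] T. Cannings and R. Samworth. Random-projection ensemble classification. *J. R. Stat. Soc. B* 79, 2017.

[Dor85] J. Dorronsoro. A characterization of potential spaces. *Proc. Amer. Math. Soc.* 95, 1985.

[DPV12] E. Di Nezza, G. Palatucci and E. Valdinoci. Hitchhiker's guide to the fractional Sobolev spaces. *Bull. Sci. Math.* 136, 2012.

[Düm93] L. Dümbgen. On nondifferentiable functions and the bootstrap. *Probab. Theory Related Fields* 95, 1993.

[FS19] Z. Fang and A. Santos. Inference on directionally differentiable functions. *Rev. Econ. Stud.* 86, 2019.

[GLPS88] F. Golse, P.-L. Lions, B. Perthame and R. Sentis. Regularity of the moments of the solution of a transport equation. *J. Funct. Anal.* 76, 1988.

[HMS13] D. Hernández-Lobato, G. Martínez-Muñoz and A. Suárez. How large should ensembles of classifiers be? *Pattern Recognition* 46, 2013.

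[JKRW98] R. Jones, R. Kaufman, J. Rosenblatt and M. Wierdl. Oscillation in ergodic theory. *Ergodic Theory Dynam. Systems* 18, 1998.

[Lop15] M. Lopes. Measuring the algorithmic convergence of random forests via bootstrap extrapolation. Preprint, 2015.

[Lop19] M. Lopes. Estimating the algorithmic variance of randomized ensembles via the bootstrap. *Ann. Statist.* 47, 2019.

[Lop20] M. Lopes. Estimating a sharp convergence bound for randomized ensembles. *J. Statist. Plann. Inference* 204, 2020.

[LWL20] M. Lopes, S. Wu and T. Lee. Measuring the algorithmic convergence of randomized ensembles: the regression setting. *SIAM J. Math. Data Sci.* 2, 2020.

[NJ01] A. Ng and M. Jordan. Convergence rates of the voting Gibbs classifier, with application to Bayesian feature selection. *ICML*, 2001.

[PDL26] V. Porvatov, A. Dukhovny and A. Lange. How many trees in a random forest? A revisited approach with plateau search and Optuna integration. *IEEE Access* 14, 2026.

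[PvZ96] H. Putter and W. van Zwet. Resampling: consistency of substitution estimators. *Ann. Statist.* 24, 1996.

[ST04] D. Spielman and S.-H. Teng. Smoothed analysis of algorithms. *J. ACM* 51, 2004.

[Ste70] E. Stein. *Singular Integrals and Differentiability Properties of Functions.* Princeton, 1970.

[Ste76] E. Stein. Maximal functions: spherical means. *Proc. Natl. Acad. Sci. USA* 73, 1976.

[SW69] E. Stein and N. Weiss. On the convergence of Poisson integrals. *Trans. Amer. Math. Soc.* 140, 1969.

[SZ47] R. Salem and A. Zygmund. On a theorem of Banach. *Proc. Natl. Acad. Sci. USA* 33, 1947.

[Tsy09] A. Tsybakov. *Introduction to Nonparametric Estimation.* Springer, 2009.

[Zha18] A. Zhai. A high-dimensional CLT in $\mathcal W_2$ distance with near optimal convergence rate. *Probab. Theory Related Fields* 170, 2018.
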